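# SATURATION OF LOCAL RATES IN BLOCK THRESHOLDED KERNEL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block thresholding of a convolution kernel density estimator attains the global minimax rate for every bounded, compactly supported kernel of sufficient order. It has been asserted that blocks of length $\log n$ make the estimator locally adaptive as well. This is shown to depend on the kernel. For bounded densities with local Hölder smoothness $s>1/2$, below the order of the kernel, the adaptive rate is attained if the kernel has $L_1$ smoothness greater than $s$. For the usual polynomial kernels, of smoothness $\kappa<s$, the maximal pointwise risk over Hölder classes on small neighborhoods is $n^{-2\kappa/(2\kappa+1)}$ up to logarithms, whatever the order. The densities causing this are constant near the point and have supports of logarithmic length. Lower bounds with fixed support are also given. There is a continuous kernel whose local rate is only logarithmic, and there are kernels of equal smoothness with opposite local behavior. An added pointwise test restores both rates for all of these kernels.

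*MSC*: Primary 62G07; secondary 62G20.
*Key words and phrases.* Block thresholding, kernel estimator, local adaptivity, saturation.

## 1. Introduction

Hall, Kerkyacharian and Picard (1998) developed block thresholding for densities in two forms. One uses wavelets. The other takes differences of convolution kernel estimates at successive dyadic bandwidths, and keeps each difference on an interval if its $L_2$ norm there is large. Both attain the global rate $n^{-2s/(2s+1)}$, even when the density has a growing number of jumps.

At a point, the best rate under adaptation is $(\log n/n)^{2s/(2s+1)}$; see Lepski (1990) and Brown and Low (1996). Cai (1999, 2002) showed that wavelet blocks of length $\log n$ give the global and local rates together in regression. Chicken (2001) carried this over to densities; see also Chicken and Cai (2005). Theorem 4 of Chicken (2001) establishes the local rate for wavelets. The discussion preceding it asserts the same for the convolution estimator, whose kernel is subject only to conditions on size, support and moments. I know of no proof of that assertion.

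This paper examines how far Theorem 4 extends to convolution kernels. It extends to sufficiently smooth kernels, but in general it fails by a power of $n$. For example, take the fourth order Epanechnikov kernel
$$K(x)=\tfrac{15}{32}(1-x^2)(3-7x^2),\qquad |x|\le1 .$$
The estimator is globally rate optimal for $2<s<4$. Yet at any given point its risk exceeds a multiple of $n^{-4/5}$ for some densities, with support of length $4\log n$, that are constant within distance $1/2$ of the point.

The cause is that the block test measures an $L_2$ norm. For a block of wavelets this norm controls the value at every point, but for a convolution it need not. A narrow oscillation of the density at the edge of the kernel's window produces a narrow spike of bias at the center. The spike has too little energy to be noticed, so the term that would cancel it is discarded.

The closest negative results that I know concern wavelets and are logarithmic in size. Cai (2002) and Chicken (2001) treat blocks that are too long, and Schmidt-Hieber (2013) treats adaptation in all $L_p$ norms at once. The remedy given below borrows the pointwise comparisons of Lepski, Mammen and Spokoiny (1997). Block and term-by-term rules were combined for wavelets by Efromovich (2000).

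Section 2 defines the function classes. Section 3 describes the kernels and estimators and states the theorems, which are proved in section 4.

## 2. Definitions and Notation

### *2.1 Local Hölder classes*

Fix $A\ge1$, $M>0$, $0<\delta\le2$ and $s>1/2$. Let $s^*$ be the largest integer less than $s$, and let $r\in\{0,\dots,s^*\}$. The class $\Lambda^s_r=\Lambda^s_r(M,x_0,\delta)$ consists of the densities $f\le A$ that are $r$ times differentiable on $(x_0-\delta,x_0+\delta)$ and satisfy there
$$|f^{(r)}(x)-p(x)|\le M|x-x_0|^{s-r}$$
for some polynomial $p$ of degree less than $s-r$.

The choice $r=s^*$ gives the class of Chicken (2001), together with the bound $A$ on which the threshold depends. The choice $r=0$ gives the usual pointwise Hölder class. The two coincide for $s\le1$. By integration, there is a polynomial $\tilde p$ of degree less than $s$ with $\tilde p^{(r)}=p$ and
$$|f(x)-\tilde p(x)|\le M|x-x_0|^s,\qquad |x-x_0|<\delta. \tag{1}$$
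In particular, $\Lambda^s_r\subset\Lambda^s_0$.

### *2.2 Besov classes with jumps*

Let $V^s_{d,\tau}$ be the set of densities $f=f_1+f_2\le A$, where both terms vanish outside $[-L,L]$, $\|f_1\|_{B^s_{2,\infty}}\le M$, and $f_2$ is a piecewise polynomial of degree $d$ with at most $\tau\ge1$ breakpoints.

Write $\|g\|_I$ for the $L_2$ norm on an interval $I$, and $\Delta_tg=g(\cdot+t)-g$. All bounds are for sufficiently large $n$. The positive constants $C$ and $c'$ may change from line to line. They do not depend on $n$, $f$, $x_0$, $\tau$ or the placement of the blocks.

## 3. Density Estimation

### *3.1 The Kernel Functions*

Throughout, $K$ is bounded, vanishes outside $[-1,1]$, and has order $N>s$:
$$\int K=1,\qquad \int x^kK(x)\,dx=0\quad(1\le k<N).$$
For integers $j$, put $K_j=2^jK(2^j\cdot)$ and $D_j=K_{j+1}-K_j$. Convolutions are written $K_jf$ and $D_jf$. The kernel has *smoothness* $\kappa>0$ if, for some integer $m$,
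$$\|\Delta_t^mK\|_1\le C|t|^\kappa\quad\text{for all }t. \tag{2}$$

Three families will be used. A *polynomial kernel of type* $\kappa\in\{1,2,\dots\}$ is
$$K(x)=(1-x^2)^{\kappa-1}Q(x),\qquad|x|\le1,$$
where $Q$ is an even polynomial with $Q(1)\ne0$. It has smoothness $\kappa$, since $K^{(\kappa-1)}$ has bounded variation. The uniform, Epanechnikov and biweight kernels have types 1, 2 and 3, and each type occurs with arbitrarily high order (Müller, 1984).

For the other two families, fix a nonzero $C^\infty$ function $\chi\ge0$ supported in $(1/2,1)$. Let $a_k=4^{-k\kappa}$ if $\kappa>0$, and $a_k=k^{-2}$ if $\kappa=0$. The *chirp kernel* and the *lacunary kernel* with parameter $\kappa$ are, respectively,
$$S(x)+\chi(|x|)\sum_{k\ge1}a_k\cos(4^kx^2)\qquad\text{and}\qquad S(x)+\chi(|x|)\sum_{k\ge1}a_k\cos(4^kx).$$
In each case $S$ is an even $C^\infty$ function supported in $(-1/2,1/2)$, chosen to give order $N$. Both kernels are continuous. For $\kappa>0$ both have smoothness $\kappa$, because $\sum_ka_k\min\{1,(4^k|t|)^m\}\le C|t|^\kappa$ when $m>\kappa$.

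### *3.2 The Density Estimators*

Let $X_1,\dots,X_n$ be independent with density $f$. Let $\hat K_i(x)$ and $\hat D_i(x)$ be the sample means of $K_i(x-X_m)$ and $D_i(x-X_m)$. The tuning parameters are a block length $l$, a truncation level $R$ and a threshold $\theta$, with
$$\log n\le l\le(\log n)^2,\qquad R=\lfloor\log_2n^{1-\varepsilon}\rfloor,\qquad\theta^2=cl/n.$$
Here $0<\varepsilon\le1/2$ and $c\ge200A(\|K\|_1+\|K\|_2)^2$ are fixed. The numerical constant proposed in Chicken (2001) meets this requirement.

At level $i$, partition the line into intervals of length $l2^{-i}$, and let $I_i(x)$ be the one containing $x$. The convolution block estimator is
$$\hat f(x)=\hat K_0(x)+\sum_{i=0}^R\hat D_i(x)\,I\big(\|\hat D_i\|_{I_i(x)}>\theta\big). \tag{3}$$
For $l=\log n$ this is estimator (16) of Chicken (2001). The modified estimator is
$$\tilde f(x)=\hat K_0(x)+\sum_{i=0}^R\hat D_i(x)\,I\big(\|\hat D_i\|_{I_i(x)}>\theta\ \text{ or }\ |\hat D_i(x)|>2^{i/2}\theta\big). \tag{4}$$

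### *3.3 Convergence Rates for the Density Estimators*

Put
$$\rho(s)=(l/n)^{2s/(2s+1)},\qquad \mathcal R(\hat f)=\sup_{f\in\Lambda^s_r}E\big(\hat f(x_0)-f(x_0)\big)^2,\qquad\nu=\kappa+r .$$
For $l=\log n$, $\rho(s)$ is the adaptive local rate.

**Theorem 1** *If $K$ has smoothness $\kappa>0$, then*
$$\mathcal R(\hat f)\le C\rho(s\wedge\nu)(\log n)^{2I(\nu=s)}+C\rho(\kappa)I(\delta<2).$$
*In particular, $\mathcal R(\hat f)\le C\rho(s)$ when $\kappa>s$.*

The first term comes from the behavior of $f$ inside the neighborhood of $x_0$, and the second from its behavior outside. The main result is that each way in which this bound can exceed $\rho(s)$ actually occurs.

**Theorem 2** *Let $K$ be a polynomial kernel of type $\kappa$. Parts (a)–(c) hold for every $x_0$ and every placement of the blocks.*

*(a) If $\nu<s$, then*
$$\mathcal R(\hat f)\ge c'\rho(\nu)\,l^{-2(s-\nu)/(2\nu+1)}.$$

*(b) If $\nu=s$, then*
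$$\mathcal R(\hat f)\ge c'\rho(s)\,(\log n/\log\log n)^2.$$

*(c) If $\kappa<s$ and $\delta\le1/2$, then*
$$\mathcal R(\hat f)\ge c'\rho(\kappa)\,l^{-2/(2\kappa+1)}.$$

*The densities in (a) and (b) are supported in $[x_0-2,x_0+2]$. Those in (c) are constant on $(x_0-1/2,x_0+1/2)$ and have support of length $4l$.*

*(d) If $x_0=0$ and $I_i(0)=[0,l2^{-i})$ for all $i$, the three bounds improve to $c'\rho(\nu)$, $c'\rho(s)(\log n)^2$ and $c'\rho(\kappa)$, with densities supported in $[-3,3]$.*

Thus the exponents of Theorem 1 are exact at every point, and its logarithms are exact at the origin of the standard grid. The errors constructed in (a)–(c) are positive, so replacing $\hat f$ by its positive part does not help.

Taking $r=s^*$ in Theorems 1 and 2 settles the extension of Chicken's Theorem 4 for polynomial kernels.

**Corollary** *Let $K$ be a polynomial kernel of type $\kappa$, and let $l=\log n$, $\delta\le1/2$ and $1/2<s<N$. At any $x_0$, estimator (3) attains the rate $(\log n/n)^{2s/(2s+1)}$ over $\Lambda^s_{s^*}$ if and only if $s<\kappa$ or $s=\kappa\ge2$.*

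Other kernels can do much worse, or better, than the polynomial ones.

**Theorem 3** *(a) For the chirp kernel with any real $\kappa>0$, parts (a) and (c) of Theorem 2 hold.*

*(b) For the chirp kernel with $\kappa=0$, they hold with an additional factor $(\log n)^{-4}$.*

*(c) The lacunary kernel with $\kappa>0$ has no smoothness greater than $\kappa$, but it satisfies $\mathcal R(\hat f)\le C\rho(s)$ for all $1/2<s<N$.*

By (a), the rate exponents in Theorem 1 cannot be improved for any $\kappa$. By (b), one continuous kernel loses a power of $n$ over Chicken's class for every $s\in(1/2,N)$, at every point, even with fixed support. For $s\le1$ its risk is then at least $c'l^{-2s}(\log n)^{-4}$. By (c), smoothness alone cannot characterize the locally adaptive kernels. No characterization of all such kernels is claimed here.

The last theorem shows that none of this is visible in the global risk, and that the defect belongs to the thresholding rule.

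**Theorem 4** *Let $K$ be any kernel satisfying the standing assumptions of section 3.1, and let $d<N$. Both (3) and (4) have mean integrated squared error at most*
$$C\big(n^{-2s/(2s+1)}+\tau n^{\varepsilon-1}\big)$$
*on $V^s_{d,\tau}$. Moreover, $\mathcal R(\tilde f)\le C\rho(s)$.*

The global bound for (3) is essentially that of Theorems 2 and 3 of Chicken (2001).

## 4. Proofs

### *4.1 Preliminaries*

**Lemma 1** *Let $f\le A$ and $0\le i\le R$. For any level $i$ block $I$ and any $x$, each of the inequalities*
$$\|\hat D_i-D_if\|_I\le\theta/2,\qquad|\hat D_i(x)-D_if(x)|\le2^{i/2}\theta/2$$
*fails with probability at most $n^{-4}$.*

*Proof.* The first part follows Hall et al. (1998). The norm $Z=\|\hat D_i-D_if\|_I$ is the supremum of the centered sample means of the functions $y\mapsto\int_Ig(x)D_i(x-y)\,dx$, over a countable dense set of $g$ in the unit ball of $L_2(I)$. These functions are bounded by $b=2^{i/2}\|D_0\|_2$ and have variance at most $v=A\|D_0\|_1^2$. Also $EZ\le\|D_0\|_2\sqrt{Al/n}$.

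Talagrand's inequality, in the form of Bousquet (2002), gives
$$P\big(Z>2EZ+\sqrt{2vt/n}+3bt/n\big)\le e^{-t}.$$
Take $t=4\log n$. Then $bt/n=o(\theta)$. Since $\|D_0\|_1\le2\|K\|_1$ and $\|D_0\|_2\le(1+\sqrt2)\|K\|_2$, the first two terms total at most $6(\|K\|_1+\|K\|_2)\sqrt{Al/n}\le0.45\,\theta$.

For the second inequality, $2^{R/2}\theta\to0$. Bernstein's inequality therefore bounds the failure probability by
$$2\exp\{-(1+o(1))cl/(8A\|D_0\|_2^2)\}\le n^{-4}.\qquad\square$$

Write $I_i=I_i(x_0)$. Let $G$ be the event that both inequalities hold with $I=I_i$ and $x=x_0$ for all $i\le R$. Then $P(G^c)\le n^{-3}$. Let $\mathcal O$ be the random set of levels omitted by the estimator at $x_0$, including all $i>R$. For estimator (3), on $G$ and for $i\le R$,
$$\|D_if\|_{I_i}\le\theta/2\ \Rightarrow\ i\in\mathcal O,\qquad\|D_if\|_{I_i}>3\theta/2\ \Rightarrow\ i\notin\mathcal O. \tag{5}$$

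**Lemma 2** *For $f\in\Lambda^s_0$, the error of either estimator at $x_0$ equals $\xi+B$, where*
$$B=-\sum_{i\in\mathcal O}D_if(x_0),\qquad E\,\xi^2I(G)\le C\rho(s).$$
*The event $G^c$ contributes at most $C/n$ to the risk.*

*Proof.* Since $f$ is continuous at $x_0$, $f(x_0)=K_0f(x_0)+\sum_{i\ge0}D_if(x_0)$. Hence
$$\xi=(\hat K_0-K_0f)(x_0)+\sum_{i\notin\mathcal O}(\hat D_i-D_if)(x_0).$$

Suppose $2^{i(2s+1)}\ge C_1nl^{2s}$, with $C_1$ large. Since $D_i$ annihilates $\tilde p$, (1) gives $\|D_if\|_{I_i}^2\le C(l2^{-i})^{2s+1}\le\theta^2/4$. It also gives $|D_if(x_0)|\le C2^{-is}\le2^{i/2}\theta/2$. On $G$, such a level is therefore omitted.

Each remaining level has variance at most $C2^i/n$. Minkowski's inequality yields
$$E\,\xi^2I(G)\le C(nl^{2s})^{1/(2s+1)}/n=C\rho(s).$$
The last assertion holds because both estimators are bounded by $Cn$. $\square$

In particular, if $|B|\ge b$ on $G$ for a constant $b$, then
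$$E\big(\hat f(x_0)-f(x_0)\big)^2\ge\tfrac12b^2P(G)-C\rho(s). \tag{6}$$

**Lemma 3** *Let $K$ have smoothness $\kappa$, and let $|u^{(r)}|\le H$ on $(-2,2)$. If $J$ is $[0,1]$ or $[-1,0]$, then*
$$|D_0u(0)|\le C\big(Hh^{\kappa+r}+h^{-1/2}\|D_0u\|_J\big),\qquad0<h\le1. \tag{7}$$

*Proof.* Take $J=[0,1]$, the other case being symmetric. Put $g=D_0u$ and $q=m+r$. For $0<t<h/q$, the identity $\Delta_t^qg=(\Delta_t^mD_0)*(\Delta_t^ru)$ and (2) give $|\Delta_t^qg(0)|\le CHt^{\kappa+r}$. Thus
$$|g(0)|\le CHh^{\kappa+r}+C\sum_{k=1}^q|g(kt)|.$$
Average over $t$ and apply the Cauchy–Schwarz inequality. $\square$

The following quantities appear in both the upper and the lower bounds:
$$h_i=\big(2^{i(2s+1)}\theta^2\big)^{1/(2\nu+1)},\qquad b_i=2^{-is}h_i^\nu=\theta^{2\nu/(2\nu+1)}\,2^{i(\nu-s)/(2\nu+1)}. \tag{8}$$
Note that $2^{i/2}\theta=b_ih_i^{1/2}$.

### *4.2 Proof of Theorem 1*

By Lemma 2, it suffices to bound $B$ on $G$. Let $i_*$ be the largest integer with $2^{i_*(2s+1)}\theta^2\le1$, so that $i_*\le R$. By (1),
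$$\sum_{i>i_*}|D_if(x_0)|\le C2^{-i_*s}\le C\rho(s)^{1/2}. \tag{9}$$

Now let $i\le i_*$ be omitted. Then $\|D_if\|_{I_i}\le3\theta/2$, and $I_i$ contains an interval of length $2^{-i}$ on one side of $x_0$.

If $2^{1-i}\le\delta$, apply (7) to $u(x)=(f-\tilde p)(x_0+2^{-i}x)$, with $H=C2^{-is}$ and $h=h_i$. Since $\|D_0u\|_J\le C2^{i/2}\theta$, this gives $|D_if(x_0)|\le Cb_i$. By (8),
$$\sum_{i\le i_*}b_i\le C\rho(s\wedge\nu)^{1/2}(\log n)^{I(\nu=s)}.$$

There are boundedly many levels with $2^{1-i}>\delta$, and none if $\delta=2$. For these, apply (7) with $r=0$ to $u(x)=f(x_0+2^{-i}x)$, taking $H=A$ and $h=\theta^{2/(2\kappa+1)}$. Each contributes at most $C\rho(\kappa)^{1/2}$. $\square$

### *4.3 Proof of Theorem 2 and of Theorem 3(a), (b)*

Let $w(h)=h^\kappa$ for $\kappa>0$, and $w(h)=(\log1/h)^{-2}$ for $\kappa=0$. The next lemma provides perturbations that bias one bandwidth at one point while carrying little energy.

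**Lemma 4** *Let $K$ be a polynomial or chirp kernel. For all small $h$ there is a $C^\infty$ function $U_h$, supported in $[1/2,3/2]$, with integral zero and $\|U_h^{(q)}\|_\infty\le C_qh^{-q}$ for every $q$, such that*
$$K_0U_h(0)\ge c'w(h),\qquad\sum_{j\in\mathbb Z\setminus\{0\}}|K_jU_h(0)|=o(w(h)),\qquad\|D_0U_h\|_2\le Ch^{\kappa+1/2}. \tag{10}$$
*For a polynomial kernel the sum is zero, and $\|D_jU_h\|_2\le C2^jh^{\kappa+1/2}$ for all $j\le0$.*

*Proof for polynomial kernels.* Choose a $C^\infty$ function $U$ supported in $(-1,1)$ that is orthogonal to all polynomials of degree at most $\deg K$, but not to $|y|^{\kappa-1}I(y<0)$. This is possible because the latter function is not a polynomial on $(-1,1)$. Put $U_h(x)=U((x-1)/h)$.

For $j\ne0$, $K_j$ is a single polynomial, possibly zero, on the support of $U_h$. Hence $K_jU_h(0)=0$. Expanding $K$ at $1$ shows that $K_0U_h(0)$ is a nonzero multiple of $h^\kappa$ plus $O(h^{\kappa+1})$. The sign of $U$ can be chosen to make it positive.

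For $j\le1$, orthogonality shows that $K_jU_h$ vanishes except within $h$ of the points $1\pm2^{-j}$. Near these points it is bounded by $C(2^jh)^\kappa$. Thus $\|K_jU_h\|_2\le C2^{j\kappa}h^{\kappa+1/2}$, which proves the remaining claims.

*Proof for chirp kernels.* The construction uses the matched filter principle of chirp radar. Let $\phi$ be smooth and supported in $[1/2,1]$. Van der Corput's lemma and integration by parts (Stein, 1993, Chapter VIII) give
$$\Big|\int\phi(x)e^{\mathrm i(\mu x^2-\zeta x)}dx\Big|\le\begin{cases}C|\mu|^{-1/2}&\text{always},\\ C_q(|\mu|+|\zeta|)^{-q}&\text{unless }|\mu|/2\le|\zeta|\le4|\mu|.\end{cases} \tag{11}$$
Here $q$ is arbitrary, and the constants depend on finitely many derivatives of $\phi$.

Let $g_k(x)=\chi(x)\cos(4^kx^2)$, and choose $k$ so that $\lambda=4^k\in[1/h,4/h)$. Then $a_k\asymp w(h)$. Put $U_h=g_k-(\int g_k/\int\chi)\chi$. By (11) the correction term is $O(\lambda^{-q})$ for every $q$, so it suffices to check (10) for $g_k$.

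By (11), $\int g_k^2\to\frac12\int\chi^2$, and $\int g_kg_{k'}=O(4^{-q(k\vee k')})$ for $k'\ne k$. Therefore $K_0g_k(0)\sim\frac12a_k\int\chi^2$. For $j\ge1$, $K_jg_k(0)=0$ because the supports are disjoint. For $j\le-1$, $K_j$ equals $2^jS(2^j\cdot)$ on $[1/2,1]$, so $K_jg_k(0)=O(2^j\lambda^{-q})$.

Finally, let $\mathcal F$ denote the Fourier transform. By (11), $|\mathcal Fg_k|\le C\lambda^{-1/2}$ everywhere, and $|\mathcal Fg_k|\le C\lambda^{-q}$ outside $\lambda/2\le|\zeta|\le4\lambda$. On the band $\lambda/4\le|\zeta|\le4\lambda$, the $L_2$ norm of $\mathcal FK$ is at most $Ca_k$. Indeed, the terms with $|k'-k|\le2$ satisfy this bound, and all other terms together contribute $O(\lambda^{-q})$. Plancherel's theorem now gives $\|K_jg_k\|_2\le Ca_k\lambda^{-1/2}$ for $j=0,1$. $\square$

*A perturbation at one level*

Let $f_0$ be the uniform density on $[x_0-2,x_0+2]$. Then $D_jf_0(x_0)=0$ for all $j\ge0$. Let $i_0$ satisfy $1/8<l2^{-i_0}\le1/4$, and consider a level $i\ge i_0$ with $2^i\le n^{1/(4s+2)}$. Uniformly over such levels, $h_i\to0$ and $\log(1/h_i)\asymp\log n$. Also $D_jf_0=0$ on $I_j$ for $j=i-1,i$.

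For a small constant $\gamma>0$, put
$$u_i(x)=\gamma2^{-is}h_i^r\,U_{h_i}\big(2^i(x-x_0)\big).$$
Let $\omega_n=1$ if $\kappa>0$, and $\omega_n=(\log n)^{-2}$ if $\kappa=0$. By (8) and (10),
$$K_iu_i(x_0)\ge c'\gamma b_i\omega_n,\qquad\sum_{j\ne i}|K_ju_i(x_0)|=o(b_i\omega_n),\qquad\|D_iu_i\|_2\le C\gamma\theta. \tag{12}$$

The term $K_iu_i(x_0)$ enters $D_{i-1}$ and $D_i$ with opposite signs. It would cancel if both levels were omitted, so a second perturbation is used to force level $i-1$ to be kept.

Let $y_i$ be the midpoint of the longest component of $I_{i-1}\setminus I_i$. Its distance from $I_i$, and from the complement of $I_{i-1}$, is at least $l2^{-i}/4$. Fix a $C^\infty$ function $V$ supported in $(-1,1)$ with $\int V=0$ and $\|D_{-1}V\|_2=2$. Such a function exists because the convolution of two nonzero compactly supported functions is nonzero. Put
$$v_i(x)=2^{i/2}\theta\,V\big(2^i(x-y_i)\big).$$
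Then $D_{i-1}v_i$ has norm $2\theta$ and is supported in
$$J_i=[y_i-3\cdot2^{-i},\,y_i+3\cdot2^{-i}]\subset I_{i-1}.$$
Also $D_{i-1}u_i=0$ on $J_i$, and $D_iv_i=0$ on $I_i$. Since $K_jv_i(x_0)=0$ for $j\ge i$, and $|K_jv_i(x_0)|\le C2^j\|v_i\|_1$ otherwise,
$$\sum_j|D_jv_i(x_0)|\le C2^{i/2}\theta=Cb_ih_i^{1/2}=o(b_i\omega_n). \tag{13}$$

Both perturbations have integral zero and tend to zero uniformly. They are supported in
$$2^{-i-1}\le|x-x_0|\le3l2^{-i}. \tag{14}$$
Their $r$th derivatives are bounded by $C\gamma2^{-i(s-r)}$ and $Ch_i^{\nu+1/2}2^{-i(s-r)}$, respectively. Hence $f=f_0+u_i+v_i$ belongs to $\Lambda^s_r$ when $\gamma$ is small.

For this density, $\|D_if\|_{I_i}\le\theta/2$ and $\|D_{i-1}f\|_{I_{i-1}}\ge2\theta$. By (5), on $G$ level $i$ is omitted and level $i-1$ is kept. Whatever happens at the other levels, (12) and (13) give
$$B=K_iu_i(x_0)+o(b_i\omega_n)\ge c'b_i\omega_n. \tag{15}$$

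Take $i=i_0$. Then $b_i^2\asymp\rho(\nu)l^{-2(s-\nu)/(2\nu+1)}$. When $\nu<s$, $b_i^2\omega_n^2$ exceeds $\rho(s)$ by a power of $n$. Now (6) proves part (a), for both polynomial and chirp kernels.

*Perturbations at many levels*

Let $K$ be polynomial and $\nu=s$, so that $b_i\asymp\rho(s)^{1/2}$ at every level. Let $\mathcal I$ consist of the levels $i_0,i_0+g,i_0+2g,\dots$ with $2^i\le n^{1/(4s+2)}$, where $g=\lceil2\log_2l\rceil$. Then $|\mathcal I|\asymp\log n/\log\log n$. Put
$$f=f_0+\sum_{i\in\mathcal I}(u_i+v_i).$$
The sets (14) are disjoint, so $f\in\Lambda^s_r$.

Fix $i\in\mathcal I$. A pair with index $i'<i$ lies at distance at least $l^22^{-i-1}$ from $x_0$. It therefore affects neither $D_if$ on $I_i$ nor $D_{i-1}f$ on $J_i$. A pair with index $i'>i$ lies within $2^{-i}$ of $x_0$, and does not affect $D_{i-1}f$ on $J_i$. By Lemma 4 and Young's inequality, the total effect of these finer pairs at level $i$ satisfies
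$$\sum_{i'>i}\big(\|D_iu_{i'}\|_2+\|D_iv_{i'}\|_2\big)\le C\theta\sum_{i'>i}\big(2^{i-i'}+2^{(i-i')/2}\big)\le C2^{-g/2}\theta, \tag{16}$$
where the sums run over $\mathcal I$.

So on $G$, every $i\in\mathcal I$ is omitted and every corresponding $i-1$ is kept. For a given $\mathcal O$, the quantity $B$ is linear in $f$. Summing (15) gives $B\ge c'|\mathcal I|\rho(s)^{1/2}$, and (6) proves part (b).

*A perturbation at the coarsest level*

Let $\kappa<s$ and $\delta\le1/2$. Put $a=1/(4l)$, define $h$ by $ah^{\kappa+1/2}=\theta$, and let
$$f(x)=aI(|x-x_0|\le2l)+\gamma aU_h(x-x_0).$$
For small $\gamma$ this is a density. It is constant on $(x_0-1/2,x_0+1/2)$, and so belongs to $\Lambda^s_r$.

The uniform part contributes nothing to $D_0f$ on $I_0$, or to any $D_jf(x_0)$. By (10), $\|D_0f\|_{I_0}\le C\gamma\theta\le\theta/2$, so level 0 is omitted on $G$. Therefore
$$B\ge c'aw(h)\ge c'a^{1/(2\kappa+1)}\theta^{2\kappa/(2\kappa+1)}\omega_n.$$
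Together with (6), this proves part (c) for both families. Theorem 3(a) and (b) are now proved.

*The origin of the standard grid*

For the first and third bounds in (d), let $r'=r$ and $r'=0$, respectively. Define $h$ by $h^{\kappa+r'+1/2}=\theta$. Fix a nonzero $C^\infty$ function $W\ge0$ supported in $(0,1)$, and put
$$u(x)=\gamma h^{r'}W\big((x+1)/h\big),\qquad f(x)=u(x)+\Big(1-\int u\Big)I(-3\le x\le-2).$$
For small $\gamma$, $f\in\Lambda^s_r$. In the first case this holds because $|u^{(r)}|\le C\gamma$ and $u$ vanishes on $(-1/2,1/2)$. In the second it holds because $\delta\le1/2$.

On $[0,\infty)$, $K_jf=0$ for all $j\ge1$. On the same half line, $K_0f$ vanishes beyond $h$ and is bounded by $C\gamma h^{\kappa+r'}$. Thus $\|D_0f\|_{I_0}\le C\gamma\theta$, and level 0 is omitted on $G$. Since $K$ has constant sign near its endpoints,
$$|B|=|K_0f(0)|\ge c'h^{\kappa+r'}\asymp\rho(\kappa+r')^{1/2}.$$

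For the second bound in (d), use the construction with many levels, but reflect each $u_i$ about the origin and take $g\ge3$ to be a large constant. The $u_i$ then have disjoint supports on the negative axis. The $v_i$ have disjoint supports on the positive axis, centered at $y_i=\frac32l2^{-i}$. So again $f\in\Lambda^s_r$.

For $i'<i$, $u_{i'}$ is supported to the left of $-2^{2-i}$ and $v_{i'}$ to the right of $4l2^{-i}$. Neither affects $D_if$ on $I_i=[0,l2^{-i})$. Only $v_i$ affects $D_{i-1}f$ on $J_i$, and (16) is at most $\theta/4$ for large $g$. The same levels are omitted and kept as before, and now $|\mathcal I|\asymp\log n$. In all three cases, (6) completes the proof. $\square$

### *4.4 Proof of Theorem 3(c)*

Smoothness $\kappa'$ implies $|\mathcal FK(\zeta)|\le C|\zeta|^{-\kappa'}$, as is seen by taking $t=\pi/\zeta$ in (2). For the lacunary kernel, $\mathcal FK(4^k)\sim4^{-k\kappa}\int\chi$. This proves the first claim.

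The proof of Theorem 1 uses smoothness only through (7). Since $\Lambda^s_r\subset\Lambda^s_0$, it suffices to prove (7) with $r=0$ and with $N$ in place of $\kappa$.

A Nikolskii inequality for exponential sums is needed (Kós, 2008; Erdélyi, 2017). If $T(x)=\sum_{j=1}^q\alpha_je^{\mathrm i\mu_jx}$ with real $\mu_j$, then
$$|T(0)|\le Cq\|T\|_{[0,1]}, \tag{17}$$
where $C$ is an absolute constant. By reflection the same holds on $[-1,0]$.

Let $|u|\le1$ on $(-2,2)$. Set $u=0$ elsewhere, which does not change $D_0u$ on $[-1,1]$. Write
$$D_0(x)=\sum_\mu\beta_\mu\chi_\mu(x)e^{\mathrm i\mu x}.$$
Here $\mu$ runs over $0$ and the numbers $\pm2^k$ with $k\ge2$, and $|\beta_\mu|\le C(1+|\mu|)^{-\kappa}$. The $\chi_\mu$ belong to a fixed finite set of $C^\infty$ functions supported in $[-1,1]$. Then
$$D_0u(x)=\sum_\mu\beta_\mu e^{\mathrm i\mu x}G_\mu(x),\qquad G_\mu(x)=\int\chi_\mu(x-y)e^{-\mathrm i\mu y}u(y)\,dy.$$
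Each $G_\mu$ is supported in $[-3,3]$, and its derivatives of any given order are bounded uniformly in $\mu$ and $u$.

Discard the terms with $|\mu|>h^{-(N+1)/\kappa}$. Replace each remaining $G_\mu$ by its Fourier series on $[-\pi,\pi]$, truncated at degree $h^{-1/4}$. This approximates $D_0u$ uniformly on $[-1,1]$, with error $O(h^{N+1})$, by an exponential sum with at most $Ch^{-1/4}(1+\log1/h)\le Ch^{-1/2}$ terms. By (17),
$$|D_0u(0)|\le Ch^{-1/2}\big(\|D_0u\|_J+h^{N+1}\big)+Ch^{N+1},$$
which gives the required form of (7). $\square$

### *4.5 Proof of Theorem 4*

*The local bound*

On $G$, a level $i\le i_*$ omitted by $\tilde f$ satisfies $|D_if(x_0)|\le\frac322^{i/2}\theta$. These bounds sum to at most $C2^{i_*/2}\theta\le C\rho(s)^{1/2}$. Lemma 2 and (9) finish the argument.

*The global bound*

For either estimator, let $e_i$ be its level $i$ term minus $D_if$. Fix a block $I$. The inequalities of Lemma 1, for $I$ and for a given $x$, fail with probability at most $2n^{-4}$. Since $|e_i|\le Cn$ and $e_i$ vanishes outside $[-L-1,L+1]$, these failures contribute $O(n^{-2})$ to $E\|e_i\|_2^2$ in total. When they hold, there are two cases.

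If $\|D_if\|_I\le\theta/2$, the block test rejects the term. Should the pointwise test retain it at $x$, then
$$|D_if(x)|>2^{i/2}\theta/2\ge|\hat D_i(x)-D_if(x)|.$$
Either way, $|e_i(x)|\le|D_if(x)|$.

If $\|D_if\|_I>\theta/2$, use
$$|e_i|\le|\hat D_i-D_if|+|\hat D_i|\,I(\|\hat D_i\|_I\le\theta).$$
The right side has norm at most $3\theta/2$ on $I$. Combining the two cases,
$$E\|e_i\|_2^2\le9\sum_I\min\{\|D_if\|_I^2,\theta^2\}+Cn^{-2}.$$

Since $K$ has order $N>s$, the standard approximation bound $\|D_if_1\|_2\le C2^{-is}$ holds (Härdle et al., 1998). Since $d<N$, $D_if_2$ vanishes except within $2^{-i}$ of a breakpoint, and so is nonzero on at most $2\tau$ blocks. At most $C2^i/l+2$ blocks meet the support of $D_if$. Hence
$$E\|e_i\|_2^2\le C\min\{2^i/n,\,2^{-2is}\}+C\tau\theta^2.$$

Because $s>1/2$, $f_1$ is bounded, and therefore so is $f_2$. This gives $\|D_if\|_2^2\le C(2^{-2is}+\tau2^{-i})$, which controls the levels above $R$. Also $E\|\hat K_0-K_0f\|_2^2\le C/n$. Minkowski's inequality now bounds the risk by
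$$C\big(n^{-2s/(2s+1)}+\tau\theta^2R^2+2^{-2Rs}+\tau2^{-R}\big).$$
As $\varepsilon\le1/2<s$, this is at most $C(n^{-2s/(2s+1)}+\tau n^{\varepsilon-1})$. $\square$

# References

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

Brown, L. and Low, M. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

Cai, T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* **27** 898–924.

Cai, T. (2002). On block thresholding in wavelet regression: adaptivity, block size, and threshold level. *Statist. Sinica* **12** 1241–1273.

Chicken, E. (2001). Density estimation in Besov spaces via block thresholding. Technical Report 01-12, Department of Statistics, Purdue University.

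Chicken, E. and Cai, T. (2005). Block thresholding for density estimation: local and global adaptivity. *J. Multivariate Anal.* **95** 76–106.

Efromovich, S. (2000). Can adaptive estimators for Fourier series be of interest to wavelets? *Bernoulli* **6** 699–708.

Erdélyi, T. (2017). Inequalities for exponential sums. *Sb. Math.* **208** 433–464.

Hall, P., Kerkyacharian, G. and Picard, D. (1998). Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.* **26** 922–942.

Härdle, W., Kerkyacharian, G., Picard, D. and Tsybakov, A. (1998). *Wavelets, Approximation, and Statistical Applications.* Springer, New York.

Kós, G. (2008). Two Turán type inequalities. *Acta Math. Hungar.* **119** 219–226.

Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

Lepski, O., Mammen, E. and Spokoiny, V. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* **25** 929–947.

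Müller, H.-G. (1984). Smooth optimum kernel estimators of densities, regression curves and modes. *Ann. Statist.* **12** 766–774.

Schmidt-Hieber, J. (2013). On an estimator achieving the adaptive rate in nonparametric regression under $L^p$-loss for all $1\le p\le\infty$. arXiv:1303.3118.

Stein, E. (1993). *Harmonic Analysis.* Princeton University Press, Princeton.
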